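# What can a certified recurrent-depth model compute? Any Boolean circuit, with polynomial overhead and constant margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern iteration makes a recurrent-depth model convergent and robust when its block is nonexpansive, a property that is certified by bounding weight norms. Such a block cannot amplify a signal, so simulating a circuit gate by gate can shrink the answer exponentially. We show that this loss is avoidable. Every Boolean circuit of size $s$ is computed, on all inputs in $\{\pm1\}^n$, by a model of width and depth $s^{O(1)}$ with certified Euclidean radius $1/5$. Its block is a single ReLU layer, and all of its weight matrices have spectral norm at most one. Consequently, certified ReLU models of polynomial size and depth decide exactly $\mathsf{P/poly}$ under the accelerated Halpern schedule. With shallow components and inverse-polynomial margin, the logarithmic schedule confines such models to nonuniform $\mathsf{NC}^3$. The results concern representation, not training, and the polynomials have large degree.

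## 1 Introduction

Recurrent-depth models (Bansal et al., 2022; Geiping et al., 2025) are intended for problems that take many sequential steps. Pethick (2026) proposed a design for them that comes with guarantees. The recurrence is a Halpern iteration anchored at the encoded query, and the block is kept nonexpansive by constraining its weights. With a suitably vanishing anchor weight, the iterates converge to the fixed point closest to the query. Perturbations of the query never grow.

There is reason to fear that this design gives up the sequential computation for which the loop was introduced. Digital logic relies on amplification. Even copying a wire has Lipschitz constant $\sqrt2$, so a normalized layer of gates can lose a constant fraction of its signal. After $t$ layers, the two possible answers may be only $2^{-\Omega(t)}$ apart. The robustness guarantee then says almost nothing, and reading the answer takes $\Omega(t)$ bits of precision. This leads us to ask:

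> *Can a certified model carry out a long computation and still answer with a visible margin?*
> *Does the anchor schedule change what it can compute?*

Both answers are yes, the second under a standard complexity assumption. Our model does not execute the gates one after another. Its fixed-point set stores the circuit as a polyhedral cone. Accepted queries have a large projection onto this cone and rejected queries have a small one, so closest-point selection evaluates the circuit.

Circuits have long been encoded as linear programs, but the usual encoding can be fooled by exponentially small constraint violations. A first-order iteration only guarantees polynomially small ones. The main work is to build a polynomial-size encoding that tolerates them.

**Contributions** We prove the following.

1. *Circuits at constant margin.* Any Boolean circuit can be compiled into a certified model with polynomial overhead (Theorem 4.1). The certified radius on Boolean inputs is $1/5$, however long the computation. No classifier of a nonconstant function can exceed radius $1$.

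2. *The schedule matters.* Pethick (2026) asks whether the schedule $\beta_k=1/(k+2)$ is worth the loss of truncated backpropagation. For the polynomial model families of Section 4.1, it gives exactly $\mathsf{P/poly}$, while the logarithmic schedule stays inside nonuniform $\mathsf{NC}^3$ (Theorem 4.3).

3. *Consequences in complexity theory.* Evaluating a certified loop to constant accuracy is $\mathsf P$-complete (Corollary 6.1). The circuit size of a Boolean function is polynomially equivalent to its number of inputs plus the nonnegative rank of an explicit distance matrix (Corollary 6.2).

## 2 Related work

**Recurrent-depth models** Recurrent networks and looped transformers can simulate general computation (Siegelmann and Sontag, 1995; Giannou et al., 2023), but these simulations impose no nonexpansiveness certificate. Miller and Hardt (2019) showed that contractive recurrences can be truncated, and Theorem 4.3(ii) is an instance of their argument. Our block is a projected gradient step, so the model is also close to monotone operator networks (Winston and Kolter, 2020).

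**Lipschitz neural networks** The expressivity of norm-constrained networks was studied by Anil et al. (2019). Goujon (2026) proved that ReLU networks with spectral constraints are dense in the 1-Lipschitz maps; see also Murari et al. (2026). Density does not bound the size of the network by the complexity of the target. Zhang et al. (2022) showed that standard Lipschitz networks have vanishing $\ell_\infty$ radius on some Boolean datasets. Comparator circuits, which are nonexpansive and have no fan-out, are conjectured to be weaker than general circuits (Cook et al., 2014).

**Linear programs for circuits** Linear programming is $\mathsf P$-hard in exact arithmetic (Dobkin et al., 1979). The closest work to ours is by Hrubeš, who considered the matrix $d_H(x,y)-\varepsilon$ of shifted Hamming distances between accepted and rejected inputs. He bounded its nonnegative rank in terms of formula size for $\varepsilon=1$ (Hrubeš, 2012), and in terms of circuit size for a sufficiently small $\varepsilon$ that depends on the circuit (Hrubeš, 2020). We obtain a bound in terms of circuit size at $\varepsilon=1$. When the shift is proportional to the input length, such matrices can have exponential nonnegative rank (arXiv:2612.35578).

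**Interactive proofs** We borrow low-degree extensions and their parameters from Babai et al. (1991), coordinate-by-coordinate randomization from Lund et al. (1992), and locally consistent distributions from Sherali and Adams (1990). Searching for the first disagreement between two accounts of a computation comes from refereed games (Feige and Kilian, 1997; Canetti et al., 2013). Scaled down to polynomial time, the Feige–Kilian game has polylogarithmic communication and hence a linear program of quasi-polynomial size. We reach polynomial size by reusing one random key throughout a search and comparing two such searches. We have not found this argument in earlier work.

## 3 Problem and desiderata

A model consists of an encoder $\mathsf E$, a block $\mathsf T$ and a scalar decoder $\mathsf D$. Given $\xi\in\mathbb R^n$ and a schedule $\beta_k\in[0,1]$, it runs the iteration of Halpern (1967):
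$$
z^0=u=\mathsf E(\xi),\qquad z^{k+1}=\beta_ku+(1-\beta_k)\mathsf T(z^k),\qquad F_K(\xi)=\mathsf D(z^K). \tag{Halpern}
$$

The target is a function $f:\{0,1\}^n\to\{0,1\}$ computed by a circuit of two-input NAND gates, whose output is a gate. Its size $s\ge2$ counts inputs and gates. We present $x\in\{0,1\}^n$ to the model as $\xi_i=(-1)^{x_i}$. Norms are Euclidean unless marked otherwise.

**Desideratum 1 (Certificate).** Each of $\mathsf E,\mathsf T,\mathsf D$ is a composition of affine maps of spectral norm at most one and coordinatewise ReLU or absolute-value activations.

By induction on $k$, the map $F_K$ is then 1-Lipschitz for every depth and schedule. This is the query robustness of Pethick (2026).

**Desideratum 2 (Constant margin).** There are a threshold $\theta$ and a margin $\eta>0$, independent of the circuit, such that $F_K(\xi)\ge\theta+\eta$ when $f(x)=1$ and $F_K(\xi)\le\theta-\eta$ when $f(x)=0$.

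The decision then survives every perturbation of $\xi$ of norm less than $\eta$. Adjacent inputs are at distance $2$, so $\eta\le1$ for nonconstant $f$.

**Desideratum 3 (Polynomial overhead).** The width, the number of layers and the depth $K$ are $s^{O(1)}$.

Gate-by-gate simulation satisfies Desiderata 2 and 3. Normalizing its weights gives Desideratum 1 but can destroy the margin.

## 4 Halpern iteration evaluates any circuit

The three desiderata can be met at once. Proofs for this section are in Appendices B and C.

**Theorem 4.1 (Certified simulation).** *There is an absolute constant $C$ with the following property. For every circuit of size $s$ computing $f$, there are a model of width at most $s^C$ satisfying Desideratum 1 and a number $\beta_\star\in[s^{-C},1/2]$ such that:*

*(i) Architecture. The block is $\mathsf T(z)=\operatorname{ReLU}(Wz)$, with $W$ symmetric and $0\preceq W\preceq I$. The entries of $W$ have $O(\log s)$ bits and are computable from the circuit in logarithmic space. The decoder reads the first coordinate. The encoder has $\lceil\log_2n\rceil$ hidden layers and, apart from zero padding, depends only on $n$ and $s$.*

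*(ii) Any schedule. Suppose that, for some $K_0<K$, we have $\beta_k\le\beta_\star$ for $K_0\le k<K$ and $\sum_{k=K_0}^{K-1}\beta_k\ge9$. Then*
$$
\left|F_K(\xi)-\tfrac12f(x)\right|\le\tfrac1{20}\qquad\text{for every }x\in\{0,1\}^n. \tag{1}
$$
*This remains true for any nonnegative initial state in the unit ball.*

*(iii) Polynomial depth. For $\beta_k=1/(k+2)$ and for $\beta_k\equiv\beta_\star$, (1) holds at every depth $K\ge s^C$. It also holds with $z^K$ replaced by the fixed point of $\mathsf T$ closest to $u$.*

Thus Desideratum 2 holds with $\theta=1/4$ and $\eta=1/5$. Every update is nonexpansive, so rounding errors only add up, and $O(\log s)$-bit arithmetic suffices at polynomial depth.

**Remark 4.2 (Ordinary input injection).** The result also covers $\beta=1/2$. Use the block $2(1-\beta_\star)\mathsf T$, whose certificate $L<2$ lies in the range allowed by the fixed-step analysis of Pethick (2026). By positive homogeneity, its iterates are $1/(2\beta_\star)$ times those of $\mathsf T$ with step $\beta_\star$ and initial state $2\beta_\star u$. The robustness constant $\beta/(1-(1-\beta)L)$ is also $1/(2\beta_\star)$. The certified radius is therefore unchanged.

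### 4.1 The role of the schedule

A *polynomial family* contains one model satisfying Desideratum 1 for each input length $n$. Its encoder and decoder have $O(\log n)$ layers, and its block has $O(1)$ layers. Its width, bias norms, depth $K$ and inverse margin $1/\eta$ are all $n^{O(1)}$.

**Theorem 4.3 (Accelerated and logarithmic schedules).**

*(i) With $\beta_k=1/(k+2)$, polynomial families decide exactly the languages in $\mathsf{P/poly}$. Margin $1/5$ suffices for all of them.*

*(ii) With $\beta_k=1/\log(k+3)$, or with a positive constant step independent of $n$, polynomial families decide only languages in nonuniform $\mathsf{NC}^3$. That is, these languages have circuits of polynomial size and depth $O(\log^3n)$.*

**Tradeoff** The two vanishing schedules select the same fixed point, and the logarithmic one permits a polylogarithmic backpropagation window. At polynomial depth, however, it is strictly weaker unless every polynomial-size circuit family can be parallelized to depth $O(\log^3n)$. By part (i), the certificate is not responsible for this loss.

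## 5 A fixed-point set that stores a computation

The state will hold distributions over small pieces of an encoded computation, and the block will enforce their consistency. Proofs for this section are in Appendices A and B.

### 5.1 Local views

Let $m$ be the least integer with $m\ge2400$ and $m^{m-1}\ge s$. Then $m^{O(m)}=s^{O(1)}$. Let $q$ be the power of four in $[m^5,4m^5)$, and let $\mathbb F$ be the field with $q$ elements. Identify the digits $J=\{0,\dots,m-1\}$ with $m$ distinct elements of $\mathbb F$.

**Addresses** We give each wire an address in $J^m$, ordered lexicographically. Addresses with first digit $0$ hold the inputs, padded with zeros. All other addresses hold gates in topological order, padded with dummy gates. Each gate address $t$ therefore satisfies
$$
v_t=1+v_{t'}v_{t''}\quad\text{in }\mathbb F,\qquad t',t''<t. \tag{2}
$$
Write $o$ for the address of the output.

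Let $\hat v_x:\mathbb F^m\to\mathbb F$ be the polynomial of degree less than $m$ in each variable that interpolates the wire values on input $x$. Put
$$
\mathcal A=\{0\}\times\mathbb F^{m-1},\qquad R=|\mathcal A|.
$$
For $a\in\mathcal A$, the value $\hat v_x(a)$ is a linear combination of the input bits and does not involve the gates.

**Symbols** A *line* $\ell$ is an axis-parallel line in $\mathbb F^m$, and $\ell(c)$ is its point with free coordinate $c$. We use two kinds of symbols.

- A *point symbol* $a\in\mathbb F^m$ has true value $\hat v_x(a)$.
- A *prefix symbol* $(\ell,c,\lambda)$, with $c\in J$ and $\lambda\in\mathbb F$, has true value $\sum_{i<c}\lambda^i\hat v_x(\ell(i))$.

The *basis* of $\ell$ is the set of $m$ point symbols $\ell(i)$, $i\in J$. The points of $\ell$ and its prefix symbols *belong* to $\ell$. Each is a fixed linear combination of the basis.

**Trails** The addresses are the leaves of an $m$-ary tree whose nodes are strings $\alpha\in J^j$, $0\le j\le m$. For a *key* $r\in\mathbb F^m$, put
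$$
\alpha|r=(\alpha,r_{j+1},\dots,r_m).
$$
This point is a fingerprint of the subtree below $\alpha$. For $j<m$, the points $\alpha c|r$, $c\in J$, form the basis of a line $\ell_{\alpha,r}$, which also contains $\alpha|r$.

For $\lambda\in\mathbb F^m$, the *trail* of $(\alpha,r,\lambda)$ consists of the symbols
$$
\alpha_{\le i}|r\qquad\text{and}\qquad(\ell_{\alpha_{<i},r},\alpha_i,\lambda_i),\qquad 1\le i\le j.
$$
At each level, it records one fingerprint of the child taken and one of all the children to its left.

**Views** A *view* is a set of symbols contained in the union of two trails, one basis and four further symbols. An assignment $w\in\mathbb F^V$ to a view $V$ is *valid* if the following hold.

- If $V$ contains the basis of a line and a symbol belonging to that line, their linear relation holds.
- If $V$ contains the addresses $t,t',t''$ of a gate, then (2) holds.
- If $o\in V$, then $w_o=1$.

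Restrictions of valid assignments are valid. There are $m^{O(m)}$ views, each with $O(m)$ symbols. Hence the number $N$ of valid pairs $(V,w)$ is $m^{O(m)}$.

For $p\in\mathbb R^N$, let $Ap=0$ be the system of marginal constraints
$$
p(V',w')=\sum_{w:\ w|_{V'}=w'}p(V,w),\qquad V'\subsetneq V.
$$
The empty view has a single coordinate $p(\emptyset)$, the total mass. If $f(x)=1$, the indicator vector $\phi(x)\in\{0,1\}^N$ of the true assignments satisfies $A\phi(x)=0$ and has mass one.

The central fact is that even an approximate solution cannot resemble a rejected input.

**Proposition 5.1 (Robust soundness).** *For every $y$ with $f(y)=0$ and every $p\in\mathbb R^N_{\ge0}$,*
$$
\frac1R\sum_{a\in\mathcal A}p\big(\{a\},\hat v_y(a)\big)\le\frac{p(\emptyset)}m+m^{O(m)}\|Ap\|_1. \tag{3}
$$

To see why, regard $p$ as an account of a computation that starts from $y$ and accepts. It disagrees with the true computation at the output, and a trail searches for its first disagreement. If the search ends at a gate, then (2) exposes an earlier disagreement. A second search with an independent key will therefore almost always end further left. But two searches cannot each end to the left of the other. So the disagreement must lie among the inputs. This argument accumulates error over the $m$ levels of the tree, whatever the depth of the circuit.

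### 5.2 The model

The state is $z=(\tau,e,h)\in\mathbb R\times\mathbb R^{\mathcal A\times\mathbb F}\times\mathbb R^N$. Set $\Lambda=mN$ and $p=\Lambda h$. Define the integer matrix $M$ by
$$
Mz=\Big(Ap,\quad\tau-p(\emptyset),\quad\big(\sqrt R\,e_{a,c}-p(\{a\},c)\big)_{a\in\mathcal A,\,c\in\mathbb F}\Big).
$$
Let $\gamma$ be the largest power of two not exceeding $\|M\|_F^{-2}$, and put
$$
W=I-\gamma M^\top M,\qquad\mathsf T(z)=\operatorname{ReLU}(Wz),\qquad\mathsf D(z)=\tau.
$$
Since $0\preceq W\preceq I$, we have $W^2\preceq W$, and so
$$
\|Wz\|^2\le\|z\|^2-\gamma\|Mz\|^2. \tag{4}
$$
It follows that $\operatorname{Fix}(\mathsf T)=\{z\ge0:Mz=0\}$.

The anchor is the nonnegative unit vector
$$
u=(0,e(x),0),\qquad e(x)_{a,c}=R^{-1/2}\,\mathbf 1[\hat v_x(a)=c]. \tag{5}
$$
Lemma B.1 computes it with a certified encoder. The intended answer is the fixed point
$$
z^\star=\begin{cases}0,&f(x)=0,\\ \tfrac12\big(1,e(x),\phi(x)/\Lambda\big),&f(x)=1.\end{cases}
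$$
Both $\|z^\star\|$ and $\|u-z^\star\|$ are at most one. The point $z^\star$ nearly satisfies the variational inequality of a projection, even when tested against states that are not fixed points.

**Proposition 5.2 (Approximate closest point).** *There is $\Gamma=m^{O(m)}$ such that, for every input $x$ and every $z\ge0$ with $\|z\|\le1$,*
$$
\langle u-z^\star,z-z^\star\rangle\le\frac1m+\Gamma\|Mz\|.
$$

## 6 Consequences beyond recurrent models

The loop is a projected gradient method on a convex quadratic, with an anchor. Our construction shows that it is hard to parallelize even at low accuracy. Proofs for this section are in Appendix C.

**Corollary 6.1 (Inherent sequentiality).** *The following promise problems are $\mathsf P$-complete under logarithmic-space reductions.*

*(i) Given a rational matrix $0\preceq W\preceq I$, a rational unit vector $u$ and a depth $K$ in unary, run (Halpern) with $\mathsf T(z)=\operatorname{ReLU}(Wz)$ and $\beta_k=1/(k+2)$. Decide whether the first coordinate of $z^K$ is at most $1/20$ or at least $9/20$.*

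*(ii) Given a linear system of size $S$ with entries in $\{0,\pm1\}$, decide whether it has a $0/1$ solution or every nonnegative vector violates some equation by at least $S^{-c}$. Here $c$ is an absolute constant.*

The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Corollary 6.2 (Circuit size and nonnegative rank).** *Let $f:\{0,1\}^n\to\{0,1\}$ be nonconstant, with minimum circuit size $s(f)$. Let $\rho(f)$ be the nonnegative rank of*
$$
\big(d_H(x,y)-1\big)_{x\in f^{-1}(1),\ y\in f^{-1}(0)}.
$$
*Then $\rho(f)\le s(f)^{O(1)}$ and $s(f)\le(n+\rho(f)+1)^{O(1)}$.*

The first inequality is the new one. The second uses the rounding argument of Rothvoß (2013).

## 7 Perspective

On Boolean inputs and at constant radius, a nonexpansiveness certificate costs at most a polynomial in size. A superpolynomial lower bound for certified models in this regime would be a superpolynomial circuit lower bound.

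Several questions remain. Our polynomial is far too large for practice. Can the overhead be made nearly linear? Our weights are compiled from a circuit. Can training find comparable fixed-point sets? Finally, we do not treat real-valued inputs or radii that grow with $n$, where the cost of a certificate may be very different.

## A Proof of robust soundness

Fix $y$ with $f(y)=0$ and a vector $p\ge0$. Put
$$
\mu=p(\emptyset),\qquad\zeta=\|Ap\|_1,\qquad\varepsilon=m^2/q\le m^{-3}.
$$
We write $X\lesssim Y$ for $X\le Y+m^{O(m)}\zeta$. We only combine such inequalities with nonnegative coefficients of total size $m^{O(m)}$, so the error keeps this form. Keys and the parameters $\lambda$ are averaged uniformly and independently.

### A.1 Local reasoning

For a symbol $g$, let $\Delta_g$ indicate that an assignment gives $g$ a value different from its true value on $y$. In that case we say that $g$ *disagrees*.

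A *monomial* $\psi$ is a product of factors $\Delta_g$ and $1-\Delta_g$ whose symbols form a view $V$. Define
$$
\widetilde{\mathbb E}\psi=\sum_wp(V,w)\psi(w)\ge0,
$$
and extend this to formal linear combinations. In particular, $\widetilde{\mathbb E}1=\mu$.

**Lemma A.1 (Local inequalities).** *Let $U$ be a view, and let $\psi_i$ be monomials such that $U$ together with the symbols of any one $\psi_i$ is a view. Suppose that all their symbols outside $U$ belong to one line whose basis is in $U$. Substituting the linear expressions for these symbols makes each $\psi_i$ a function of the assignment to $U$. If $\sum_ic_i\psi_i\ge0$ on every valid assignment to $U$, then*
$$
\sum_ic_i\widetilde{\mathbb E}\psi_i\ge-2\zeta\sum_i|c_i|.
$$

*Proof.* Let $V_i$ be the set of symbols of $\psi_i$. By the marginal constraints, summing $\psi_i$ against $p(U\cup V_i,\cdot)$ in place of $p(V_i,\cdot)$ changes the result by at most $\zeta$. The substitution is exact on valid assignments to $U\cup V_i$. Passing to $p(U,\cdot)$ then costs at most another $\zeta$. Finally, $p(U,\cdot)\ge0$. ∎

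A *context* is a monomial whose symbols lie in one trail together with at most two further symbols. We write $P\sqsubseteq Q$ if
$$
\widetilde{\mathbb E}[\psi P]\lesssim\widetilde{\mathbb E}[\psi Q]\qquad\text{for every context }\psi.
$$
Whenever we deduce such a relation from Lemma A.1, the view $U$ consists of the symbols of the context, at most one more trail, and one basis. Each monomial has at most one symbol outside $U$. All the sets involved are therefore views.

**Lemma A.2 (A disagreement spreads).** *Let the context $\psi$ contain the factor $\Delta_a$, where the point $a\in\mathbb F^m$ begins with the node $\alpha\in J^j$. Then*
$$
\mathbb E_r\widetilde{\mathbb E}\big[\psi(1-\Delta_{\alpha|r})\big]\lesssim\varepsilon\,\widetilde{\mathbb E}\psi.
$$

*Proof.* For $j\le i\le m$, let $a^{(i)}$ be $a$ with coordinates $j+1,\dots,i$ replaced by those of $r$. Thus $a^{(j)}=a$ and $a^{(m)}=\alpha|r$.

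Fix $r_{j+1},\dots,r_{i-1}$. As $r_i$ varies, $a^{(i)}$ runs over a line through $a^{(i-1)}$. Along this line, the difference between the assigned and the true values is a polynomial of degree less than $m$. If it is nonzero at $a^{(i-1)}$, it has fewer than $m$ roots. Lemma A.1 gives
$$
\Delta_{a^{(i-1)}}\sqsubseteq\mathbb E_{r_i}\Delta_{a^{(i)}}+m/q.
$$
Average, sum over the at most $m$ values of $i$, and use $\psi\Delta_a=\psi$. ∎

### A.2 One search

For a node $\alpha$ that is not a leaf and a digit $c$, define
$$
\sigma^r_{\alpha c}=\Delta_{\alpha c|r}\;\mathbb E_{\lambda\in\mathbb F}\big[1-\Delta_{(\ell_{\alpha,r},c,\lambda)}\big].
$$
This is the weight with which the search moves from $\alpha$ to $\alpha c$. For $\alpha\in J^j$, put
$$
\pi^r_\alpha=\prod_{i=1}^j\sigma^r_{\alpha_{\le i}},\qquad\pi^r_\emptyset=1.
$$
We always expand $\pi^r_\alpha$ as an average, over $\lambda_1,\dots,\lambda_j$, of monomials on single trails.

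Fix an assignment to the basis of $\ell_{\alpha,r}$. If no child $\alpha c|r$ disagrees, then $\Delta_{\alpha|r}=0$ and all the weights $\sigma^r_{\alpha c}$ vanish. Otherwise, let $c^*$ be the first child that disagrees. The weight is $0$ for $c<c^*$ and $1$ for $c=c^*$. For $c>c^*$ it is at most $m/q$, because the error in the prefix symbol is a nonzero polynomial in $\lambda$ of degree less than $m$. Therefore, pointwise,
$$
\Delta_{\alpha|r}\le\sum_{c}\sigma^r_{\alpha c}\le1+\varepsilon, \tag{6}
$$
$$
\Delta_{\alpha|r}(1-\Delta_{\alpha0|r})\le\sum_{c>0}\sigma^r_{\alpha c}, \tag{7}
$$
$$
\sum_{c>c'}\sigma^r_{\alpha c}\le1-\Delta_{\alpha c'|r}+\varepsilon\qquad\text{for every }c'\in J. \tag{8}
$$

**Lemma A.3 (Properties of the search).**

*(a) For every key $r$ and node $\alpha$, the addresses $t$ below $\alpha$ satisfy $\sum_t\pi^r_t\sqsubseteq2\pi^r_\alpha$. If $\alpha$ is not the root, then also $\pi^r_\alpha\sqsubseteq\sum_t\pi^r_t$.*

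*(b) With $g_r=\Delta_r(1-\Delta_{0|r})$, we have $g_r\sqsubseteq\sum_{t\text{ gate}}\pi^r_t$.*

*(c) If $a$ is an address and the context $\psi$ contains $\Delta_a$, then*
$$
\mathbb E_r\sum_{t>a}\widetilde{\mathbb E}[\psi\pi^r_t]\lesssim4m\varepsilon\,\widetilde{\mathbb E}\psi.
$$

*Proof.* (a) Multiply (6) by each monomial of $\pi^r_\alpha$, apply Lemma A.1, and average. This gives $\sum_c\pi^r_{\alpha c}\sqsubseteq(1+\varepsilon)\pi^r_\alpha$. If $\alpha$ is not the root, these monomials contain $\Delta_{\alpha|r}$, so we also get $\pi^r_\alpha\sqsubseteq\sum_c\pi^r_{\alpha c}$. Iterate down the tree and use $(1+\varepsilon)^m\le2$.

(b) Apply (7) at the root, where $\emptyset|r=r$. Then apply (a) to each child $c>0$. The addresses below these children are exactly the gates.

(c) Every $t>a$ lies below exactly one node $a_{<j}c$ with $c>a_j$. Apply (a), and then (8) together with the fact that monomials are at most one:
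$$
\sum_{t>a}\pi^r_t\sqsubseteq2\sum_{j=1}^m\sum_{c>a_j}\pi^r_{a_{<j}c}\sqsubseteq2\sum_{j=1}^m\big(1-\Delta_{a_{\le j}|r}+\varepsilon\big).
$$
Multiply by $\psi$ and average over $r$. By Lemma A.2, each of the $m$ summands contributes at most $2\varepsilon\widetilde{\mathbb E}\psi$, up to the usual error. ∎

### A.3 Two searches

*Proof of Proposition 5.1.* Let $r$ and $\bar r$ be independent keys. The mass with which both searches end at gates is
$$
Z=\mathbb E_{r,\bar r}\sum_{t,\bar t\text{ gates}}\widetilde{\mathbb E}\big[\pi^r_t\pi^{\bar r}_{\bar t}\big].
$$
Its terms are nonnegative and symmetric under exchanging the searches. Hence
$$
Z\le2\,\mathbb E_{r,\bar r}\sum_{t\text{ gate}}\ \sum_{\bar t\ge t}\widetilde{\mathbb E}\big[\pi^r_t\pi^{\bar r}_{\bar t}\big].
$$

Every monomial of $\pi^r_t$ contains $\Delta_t$. Valid assignments and the true computation on $y$ both obey (2), so $\Delta_t\le\Delta_{t'}+\Delta_{t''}$. Apply Lemma A.1 to the view formed by the two trails and $t',t''$. Since $t',t''<t$, we obtain
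$$
Z\lesssim2\,\mathbb E_r\sum_{t\text{ gate}}\ \sum_{a\in\{t',t''\}}\mathbb E_{\bar r}\sum_{\bar t>a}\widetilde{\mathbb E}\big[\pi^r_t\Delta_a\pi^{\bar r}_{\bar t}\big].
$$
The monomials of $\pi^r_t\Delta_a$ are contexts that do not depend on $\bar r$. Use Lemma A.3(c), drop the factor $\Delta_a$, and use Lemma A.3(a) at the root:
$$
Z\lesssim16m\varepsilon\,\mathbb E_r\sum_t\widetilde{\mathbb E}\pi^r_t\lesssim32m\varepsilon\mu.
$$

Next apply Lemma A.3(b) twice. The first application uses the monomials of $\pi^{\bar r}_{\bar t}$ as contexts, and the second uses the context $g_r$. This gives
$$
\mathbb E_{r,\bar r}\widetilde{\mathbb E}[g_rg_{\bar r}]\lesssim Z\lesssim32m\varepsilon\mu. \tag{9}
$$

On the symbols $r,\bar r,0|r,0|\bar r$, we have the pointwise inequality
$$
1-\Delta_{0|r}\le g_rg_{\bar r}+(1-\Delta_r)+(1-\Delta_{\bar r})+\Delta_{0|\bar r}(1-\Delta_{0|r}).
$$
Indeed, if the left side is one and the last three terms vanish, then $g_r=g_{\bar r}=1$.

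Since $f(y)=0$, every valid assignment has $\Delta_o=1$. Lemma A.2, with $\psi=\Delta_o$ and $\alpha$ the root, bounds the average contribution of the second and third terms by $\varepsilon\mu$ each. With $\psi=\Delta_{0|\bar r}$ and $\alpha=0$, it gives the same bound for the last term. Together with (9),
$$
\mathbb E_r\widetilde{\mathbb E}[1-\Delta_{0|r}]\lesssim(32m+3)\varepsilon\mu\le\mu/m.
$$
The left side equals the left side of (3). ∎

## B Proofs for the model

### B.1 The encoder

**Lemma B.1.** *A network satisfying Desideratum 1, with $\lceil\log_2n\rceil$ hidden layers and width $O(nRq)$, maps $\xi$ to $e(x)$ for every $x\in\{0,1\}^n$. It depends only on $n$ and $m$.*

*Proof.* Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace. For $a\in\mathcal A$ and $\lambda\in\mathbb F$, the character
$$
\chi_{a,\lambda}(x)=(-1)^{\operatorname{Tr}(\lambda\hat v_x(a))}
$$
is a product of a subset of the $\xi_i$, because $\hat v_x(a)$ is linear in the input bits.

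For each $(a,\lambda)$, make a copy of $\xi/\sqrt{Rq}$. Replace the coordinates outside that subset by the constant $1/\sqrt{Rq}$, and pad to a power of two with the same constant. This affine map has spectral norm at most one.

Within each copy, apply a binary tree of the gates
$$
(b,c)\longmapsto\frac1{\sqrt2}\left(\left|\frac{b+c}{\sqrt2}\right|-\left|\frac{b-c}{\sqrt2}\right|\right).
$$
Each gate consists of an orthogonal map, absolute values and a unit linear functional. On inputs of equal magnitude, it preserves the magnitude and multiplies the signs. The tree therefore outputs $\chi_{a,\lambda}(x)/\sqrt{Rq}$.

Finally, for each $a$, apply the orthogonal matrix with entries $q^{-1/2}(-1)^{\operatorname{Tr}(\lambda c)}$. By orthogonality of characters, the result is (5). ∎

### B.2 The variational inequality

*Proof of Proposition 5.2.* In this proof, $\lesssim$ hides an additive error $m^{O(m)}\|Mz\|$. This error covers $m^{O(m)}\|Ap\|_1$, since $M$ has $m^{O(m)}$ rows. By the definition of $M$,
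$$
\langle e(x),e\rangle\lesssim\frac1R\sum_{a\in\mathcal A}p\big(\{a\},\hat v_x(a)\big),\qquad p(\emptyset)\lesssim\tau. \tag{10}
$$

If $f(x)=0$, then $z^\star=0$. Proposition 5.1 and (10) give $\langle u,z\rangle\lesssim\tau/m\le1/m$.

If $f(x)=1$, then $u-z^\star=\frac12(-1,e(x),-\phi(x)/\Lambda)$. Nonnegativity and the marginal constraints give $p(\{a\},c)\lesssim p(\emptyset)$. By (10) and $h\ge0$,
$$
\langle u-z^\star,z\rangle\le\tfrac12\big(\langle e(x),e\rangle-\tau\big)\lesssim0.
$$
Moreover,
$$
-\langle u-z^\star,z^\star\rangle=\frac{\|\phi(x)\|^2}{4\Lambda^2}\le\frac1m.
$$
Adding the two inequalities proves the claim. ∎

### B.3 Halpern iteration

*Proof of Theorem 4.1.* Section 5 and Lemma B.1 give the architecture, with width $m^{O(m)}=s^{O(1)}$.

A view is described by two trails, a line, four symbols and a subset mask. This description and an assignment take $O(m\log m)=O(\log s)$ bits. We can therefore enumerate them, discard duplicate descriptions and test validity in logarithmic space. The entries of $M$ and the number $1/\gamma$ are integers of magnitude $s^{O(1)}$. The entries of $W$ are then computable in logarithmic space and have $O(\log s)$ bits. This proves (i).

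For (ii), note that all iterates are nonnegative and lie in the unit ball. Put
$$
d_k=\|z^k-z^\star\|^2,\qquad\nu_k=\|Mz^k\|.
$$
Since $\mathsf T(z^\star)=z^\star$ and $Mz^\star=0$, inequality (4) gives
$$
\|\mathsf T(z^k)-z^\star\|^2\le\|W(z^k-z^\star)\|^2\le d_k-\gamma\nu_k^2.
$$
Since $z^k\ge0$ and $\gamma\|M\|_{\mathrm{op}}\le1$, we also have $\|\mathsf T(z^k)-z^k\|\le\|Wz^k-z^k\|\le\nu_k$. Proposition 5.2 then yields
$$
\langle u-z^\star,\mathsf T(z^k)-z^\star\rangle\le\frac1m+(\Gamma+1)\nu_k.
$$

Expand $z^{k+1}-z^\star=\beta_k(u-z^\star)+(1-\beta_k)(\mathsf T(z^k)-z^\star)$ to obtain
$$
d_{k+1}\le\beta_k^2+2\beta_k(1-\beta_k)\Big(\frac1m+(\Gamma+1)\nu_k\Big)+(1-\beta_k)^2\big(d_k-\gamma\nu_k^2\big).
$$
Maximize the quadratic in $(1-\beta_k)\nu_k$. With $G=1+(\Gamma+1)^2/\gamma$, this gives
$$
d_{k+1}\le(1-\beta_k)d_k+\beta_k\Big(\frac2m+\beta_kG\Big).
$$

Set $\beta_\star=1/(mG)=s^{-O(1)}$. Under the hypothesis of (ii), and using $d_{K_0}\le4$,
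$$
d_K\le\frac3m+4\prod_{k=K_0}^{K-1}(1-\beta_k)\le\frac1{800}+4e^{-9}<\frac1{400}.
$$
The first coordinate of $z^\star$ is $f(x)/2$, so (1) follows.

For (iii), the constant schedule satisfies the hypothesis once $K\ge9/\beta_\star$. The accelerated schedule satisfies it with $K_0=\lceil1/\beta_\star\rceil$ once $K\ge e^9(K_0+2)$. Under the accelerated schedule, Halpern iterates of a nonexpansive map with a fixed point converge to the fixed point closest to $u$ (Wittmann, 1992). The last claim follows by letting $K\to\infty$. ∎

## C Proofs of the consequences

### C.1 Schedules

*Proof of Theorem 4.3.* By Theorem 4.1, polynomial families with the accelerated schedule decide every language in $\mathsf{P/poly}$ with margin $1/5$.

Conversely, in any polynomial family,
$$
\|z^{k+1}\|\le\max\{\|u\|,\ \|z^k\|+\|\mathsf T(0)\|\}.
$$
All states and activations therefore have norm $n^{O(1)}$. Rounding the weights, steps and arithmetic to $O(\log n)$ bits makes the error per layer smaller than any prescribed inverse polynomial. The exact layers are nonexpansive, so these errors add, and their sum can be kept below $\eta/4$. Each rounded layer computes sums of polynomially many products of $O(\log n)$-bit numbers. It has a circuit of polynomial size and depth $O(\log n)$. This proves (i).

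In (ii), there is a constant $c>0$ such that $\beta_k\ge c/\log n$ for all $k<K$ and $n\ge2$. Replacing $z^{K-H}$ by zero changes the output by at most
$$
n^{O(1)}e^{-cH/\log n}.
$$
This is below $\eta/4$ for some $H=O(\log^2n)$. It suffices to evaluate the encoder, the last $\min\{H,K\}$ updates and the decoder. The resulting circuit has depth $O(\log^3n)$. ∎

### C.2 Completeness

*Proof of Corollary 6.1.* Both problems are in $\mathsf P$, by rounded simulation and by linear programming, respectively. For hardness, we reduce from the circuit value problem. The anchor (5) is rational and computable in logarithmic space. Theorem 4.1 therefore gives (i).

For (ii), take $Ap=0$ together with $p(\emptyset)=1$ and $p(\{a\},\hat v_x(a))=1$ for all $a\in\mathcal A$. If $f(x)=1$, then $\phi(x)$ is a solution. If $f(x)=0$ and $p\ge0$ violates every equation by at most $\nu$, then (3) gives
$$
1-\nu\le\frac{1+\nu}m+m^{O(m)}\nu.
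$$
Thus $\nu\ge m^{-O(m)}$, which is an inverse polynomial in the size of the system. ∎

### C.3 Nonnegative rank

*Proof of Corollary 6.2.* Call a matrix on $f^{-1}(1)\times f^{-1}(0)$ *small* if it is nonnegative and has nonnegative rank $s^{O(1)}$. A rectangle is a product of a set of rows and a set of columns. Put
$$
Q(x,y)=\Pr_{a\in\mathcal A}[\hat v_x(a)=\hat v_y(a)].
$$
For each $y$, (3) is a linear inequality on the cone $\{p\ge0:Ap=0\}$. By Farkas' lemma, as in Yannakakis (1991), there is $b(y)\ge0$ with $1/m-Q(x,y)=\langle\phi(x),b(y)\rangle$. Hence $1/m-Q$ is small.

Consider a rectangle on which the parities of $x$ and $y$ over a fixed set $B\subseteq[n]$ differ. Binary search with parities partitions it into $O(n^2)$ rectangles, on each of which a fixed coordinate in $B$ differs. On a rectangle with $j$ known differing coordinates, $d_H-j$ is the Hamming distance on the remaining coordinates. It has nonnegative rank at most $2n$.

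Split the rows and columns by their total parity. Where the total parities differ, the preceding paragraph shows that $d_H-1$ is small.

Where they agree, fix $a\in\mathcal A$ and split further by the values of $\hat v_x(a)$ and $\hat v_y(a)$. If these differ, some character $\chi_{a,\lambda}$ differs on the entire rectangle. The parities then differ over a set $B$ and over its complement, so two binary searches find two distinct differing coordinates. Consequently,
$$
d_H-2\cdot\mathbf 1[\hat v_x(a)\ne\hat v_y(a)]
$$
is small. Averaging over $a$ shows that $d_H-2+2Q$ is small. So is
$$
d_H-1=(d_H-2+2Q)+2(1/m-Q)+(1-2/m).
$$
This proves the first inequality.

For the second, write $d_H(x,y)-1=\langle w(x),b(y)\rangle$ with $\rho=\rho(f)$ nonnegative terms. After rescaling, $w(x)\in[0,1]^\rho$ and $b(y)\in[0,n]^\rho$. Consider the functions
$$
L_y(x,w)=d_H(x,y)-1-\langle w,b(y)\rangle,
$$
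which are affine in $(x,w)$. Their span has dimension $k\le n+\rho+1$. Choose a basis $L_{y_1},\dots,L_{y_k}$ of maximum volume. By Cramer's rule, every $L_y$ is a combination of this basis with coefficients in $[-1,1]$.

If $f(x)=1$, all $L_{y_i}$ vanish at $(x,w(x))$. If $f(x)=0$, then $L_x(x,w)\le-1$ for every $w\in[0,1]^\rho$, and so $\max_i|L_{y_i}(x,w)|\ge1/k$. Rounding the vectors $b(y_i)$ to $O(\log(n+\rho+1))$ bits changes these values by at most $1/(4k)$. Thus $f(x)$ is decided by a linear program with polynomial encoding length, and hence by a circuit of size $(n+\rho+1)^{O(1)}$. ∎
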